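\documentclass{article}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3.5cm]{geometry}
\usepackage{natbib}
\setcitestyle{open={(},close={)}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\deft}[1]{\textbf{\boldmath #1}}
\newcommand{\boldbox}[1]{\begin{center}\begin{minipage}{.93\textwidth}
  \bfseries\itshape\boldmath #1\end{minipage}\end{center}}
\newcommand{\Link}{\mathcal{L}}
\newcommand{\SL}{\mathcal{SL}}
\newcommand{\AL}{\mathcal{AL}}
\newcommand{\CL}{\mathcal{CL}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Rule}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\fit}{fit}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\own}{own}

\title{The cost of permutation invariance in\\hierarchical agglomerative clustering}
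\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When dissimilarities are tied, the output of hierarchical agglomerative clustering may depend on how the data is enumerated. Bakkelund removes this dependence, for unordered and for partially ordered data, by returning the tie resolutions of best ultrametric fit, which is NP-hard for complete linkage. We determine the cost of the cheapest way to resolve ties so that the output is independent of the enumeration up to isomorphism.

For average and complete linkage, and also for single linkage when a partial order must be preserved, the problem is polynomial time equivalent to \emph{canonical labelling of graphs}. It is therefore solvable in quasi-polynomial time, and a polynomial time solution would place graph isomorphism in P. The lower bound persists if only the set of merge heights has to be invariant, or only the exact value of the fit, with dissimilarities given in binary. On unordered data, single linkage is the sole exception among the monotone convex linkage functions that are determined by the distribution of the dissimilarities between two clusters.

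Optimising the fit costs far more. In the same cases, the Exponential Time Hypothesis rules out time $2^{o(n\log n)}$ on $n$ points, which matches exhaustive search. The reductions also prove NP-hardness for average linkage and for order preserving single linkage, both of which Bakkelund left open.
\end{abstract}

\begin{center}
\begin{minipage}{.88\textwidth}
{\bf Keywords} Hierarchical clustering $\cdot$ Order preserving clustering $\cdot$ Tied connections $\cdot$ Permutation invariance $\cdot$ Ultrametric fitting $\cdot$ Graph isomorphism
\end{minipage}
\end{center}

\section{Introduction}

Hierarchical agglomerative clustering can be described in one line: merge the two closest clusters, and repeat. This does not say what to do when several pairs are equally close, as they often are for counts, binary features and rounded measurements. Software commonly decides by row number, so the same data, listed in two ways, can produce two different dendrograms \citep{MorganRay1995,MacCuish2001,Kloot2005}.

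The difficulty is sharper in the order preserving clustering of \citet{Bakkelund2020}. There, one merge can make another impossible, and even single linkage becomes sensitive to ties. The remedy proposed in that paper is to consider all tie resolutions and keep those that fit the dissimilarity best. This is permutation invariant, but no efficient algorithm is available. The sampling scheme offered in its place is efficient, but two executions need not agree.

In this paper, we show how far the remedy can be improved. Invariance does not require an NP-hard computation. It requires exactly as much as finding a canonical labelling of a graph.

\subsection{Problem overview}

Let $d(a,b)=d(b,c)=1$ and $d(a,c)=2$. Complete linkage starts by merging either $\{a,b\}$ or $\{b,c\}$, and a symmetry of the data exchanges the two results. No rule can prefer one of them on the basis of $d$. The choice is also harmless, since the two results differ only in the names of the points.

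We therefore ask for a rule that returns one of the dendrograms that the procedure can produce, such that enumerating the data differently changes the result by at most a symmetry of the data. One may settle for less. An analyst who reports only the merge heights, or only the goodness of fit, needs only these numbers to be reproducible. It is natural to hope that some secondary criterion, or some look-ahead, achieves at least this in polynomial time. We show that any criterion that does so decides graph isomorphism.

\subsection{Outline of our method and contributions}

The upper bound is short: enumerate the data canonically, and then resolve ties by row number. The work lies in the lower bounds, which must hold whatever the rule decides. We construct spaces in which resolving the ties amounts to numbering the vertices of a graph. The subsequent merges are forced, and they write the adjacency matrix of the numbered graph into the merge heights and into the fit. A rule with reproducible heights or fit has then chosen a canonical numbering.

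\subsubsection{Summary of contributions}

We consider monotone linkage functions, meaning that merge heights never decrease. A linkage function is convex if it lies between single and complete linkage. The fit is measured in a fixed $p$-norm, with $p$ a positive integer. Two settings recur:
\begin{description}
\item[(U)] The data is unordered, and the linkage function lies between average and complete linkage, both included.
\item[(O)] The data carries a strict partial order, and the linkage function is convex.
\end{description}
Our results are the following.
\begin{itemize}
\item For every polynomial time linkage function, one canonical labelling suffices for invariant tie resolution (Theorem~\ref{thm:upper}).
\item On unordered data, canonical labelling reduces to every invariant rule for every convex linkage function other than single linkage that is determined by the distribution of the dissimilarities between two clusters. For average and complete linkage, dissimilarities in $\{1,2,3,4\}$ suffice (Theorem~\ref{thm:dichotomy}).
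\item In settings (U) and (O), canonical labelling reduces to every rule whose set of merge heights is invariant, and to every rule whose fit is invariant. The latter reduction uses integers with polynomially many bits (Theorem~\ref{thm:main}). In contrast, a statistic with polynomially many values can be made invariant with high probability, given a shared random seed (Theorem~\ref{thm:seed}).
\item In settings (U) and (O), finding the best fit is NP-hard, and the Exponential Time Hypothesis excludes time $2^{o(n\log n)}$ (Theorem~\ref{thm:eth}).
\end{itemize}

\subsection{Related work}

\subsubsection{Tied connections}
Classical single linkage is unaffected by ties \citep{Jardine1971}. For other linkage functions, \citet{FernandezGomez2008} and \citet{CarlssonMemoli2010} obtain invariance in polynomial time by merging all tied clusters at once. The result is in general not a dendrogram that the pairwise procedure can produce, and merging all tied clusters can destroy a partial order. Our lower bounds explain why these methods have to leave the pairwise procedure.

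\citet{Kloot2005} keep the procedure, run it on many random enumerations and retain the best fit. \citet{Bakkelund2020} defines the clustering as the exact optimum, and states NP-hardness for complete linkage. That paper conjectures the same for average linkage, and leaves order preserving single and average linkage open. We know of no earlier lower bound that applies to all invariant ways of resolving ties in agglomerative clustering.

\subsubsection{Canonical labelling}
Graphs can be canonised in quasi-polynomial time \citep{Babai2016,Babai2019}, and no polynomial time algorithm is known. The closest work to ours that we know of is in social choice. \citet{Xia2024} breaks ties between election outcomes by canonical labelling, and relates the verification of anonymity and neutrality to graph isomorphism. Theorem~\ref{thm:upper} applies the same tie-breaking idea to clustering. Building a canonical labelling one vertex at a time, as in Theorem~\ref{thm:dichotomy}, is a standard device; see \citet{Gurevich1997}.

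\subsubsection{Lower bounds for agglomerative clustering}
\citet{Bateni2024} encode computations in the merges of average linkage, to bound the sequential and parallel cost of a single run. \citet{Sharma2026} proves hardness of choosing the exponent of a power mean linkage, with the tie rule held fixed. Our exponential bounds rest on results and on a grouping technique of \citet{Cygan2017}.

\subsection{Organisation of the remainder of this paper}

Section~\ref{sec:background} fixes notation. Section~\ref{sec:rules} defines invariant tie rules and gives the upper bound. Sections~\ref{sec:dichotomy} and~\ref{sec:number} contain the matching lower bounds. Section~\ref{sec:opt} treats optimised clustering, and Section~\ref{sec:sum} concludes.

\section{Background}\label{sec:background}

\subsection{Order preserving agglomerative clustering}

We follow \citet{Bakkelund2020}. A \deft{space} $S=(X,<,d)$ consists of a finite set $X$, a strict partial order $<$, and a symmetric dissimilarity $d$ that is a positive rational number on every pair of distinct points. It is \deft{unordered} if $<$ is empty. An \deft{isomorphism} of spaces is a bijection that preserves $d$ and preserves $<$ in both directions. An algorithm receives a space with its points enumerated and its dissimilarities in binary. We write $n=|X|$ and $[m]=\{1,\ldots,m\}$.

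A \deft{linkage function} $\Link$ assigns a number $\Link(A,B)$ to two disjoint clusters of a space, independently of the names of the points. The \deft{cross dissimilarities} of $A$ and $B$ are the numbers $d(a,b)$ with $a\in A$ and $b\in B$. Their minimum, mean and maximum are single linkage $\SL$, average linkage $\AL$ and complete linkage $\CL$. We call $\Link$ \deft{convex} if $\SL\le\Link\le\CL$. If $\Link$ is convex and all cross dissimilarities equal $t$, then $\Link(A,B)=t$.

Given a partition of $X$, draw an arc from cluster $A$ to cluster $B$ if $a<b$ for some $a\in A$ and $b\in B$. Two clusters are \deft{comparable} if a directed path leads from one to the other. A \deft{run} starts from the singletons and repeatedly merges a pair of non-comparable clusters of least linkage, until no such pair is left. That linkage is the \deft{height} of the merge. Comparable clusters stay comparable, so their points never share a cluster. On an unordered space, this is the classical procedure.

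\emph{Throughout the paper, linkage functions are assumed to be} \deft{monotone}: the heights never decrease along a run. This is what makes the output a dendrogram. It holds whenever $\Link(A\cup B,C)\ge\min\{\Link(A,C),\Link(B,C)\}$, and thus for $\SL$, $\AL$ and $\CL$.

The \deft{output} of a run is the partial dendrogram $\theta$, where $\theta(t)$ is the partition reached after all merges of height at most $t$. The set of all outputs is $\D^\Link(S)$. An isomorphism $\sigma:S\to S'$ carries each $\theta\in\D^\Link(S)$ to an output $\sigma\theta\in\D^\Link(S')$.

\subsection{Ultrametric fit}

Fix an integer $p\ge1$ and a rational $\eps>0$. Let $\diam(\theta)$ be the largest merge height of $\theta$, or $0$ if there is no merge. Let $u_\theta(x,y)$ be the height at which $x$ and $y$ first share a cluster, or $\diam(\theta)+\eps$ if they never do. We put
\[
\fit(\theta)=\sum_{\{x,y\}}|u_\theta(x,y)-d(x,y)|^p ,
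\]
and call $|u_\theta(x,y)-d(x,y)|$ the \deft{error} of the pair. An output of least fit is \deft{optimal}. The optimal outputs are exactly the optimised clusterings of \citet[Sections~3 and~6]{Bakkelund2020}.

\subsection{Canonical labelling}

For a graph $G=(V,E)$ with $m$ vertices and a bijection $\pi:[m]\to V$, let $G^\pi$ be the graph on $[m]$ in which $ij$ is an edge if and only if $\pi(i)\pi(j)\in E$. A \deft{canonical labelling} assigns such a bijection to every graph, so that $G^\pi$ depends only on the isomorphism class of $G$. It decides graph isomorphism, by comparison of the two labelled graphs. A canonical labelling can be computed in time $\exp((\log m)^{O(1)})$ \citep{Babai2016,Babai2019}.

\section{Invariant tie rules}\label{sec:rules}

\begin{definition}
A \deft{tie rule} for $\Link$ is any map $\Rule$ that assigns to each enumerated space $S$ an output $\Rule(S)\in\D^\Link(S)$. It is
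\begin{itemize}
\item \deft{invariant} if, for all isomorphic $S$ and $S'$, some isomorphism $\sigma:S\to S'$ satisfies $\sigma\Rule(S)=\Rule(S')$;
\item \deft{height invariant} if $\Rule(S)$ and $\Rule(S')$ have the same set of merge heights for all isomorphic $S$ and $S'$;
\item \deft{fit invariant} if $\fit(\Rule(S))=\fit(\Rule(S'))$ for all isomorphic $S$ and $S'$.
\end{itemize}
\end{definition}

The first property implies the other two, and every rule that returns an optimal output is fit invariant. A rule is invariant precisely when the orbit of $\Rule(S)$ under the automorphisms of $S$ does not depend on the enumeration. Invariant rules thus describe the smallest possible sets of outputs that are permutation invariant in Bakkelund's sense.

A rule may inspect the whole space before it decides anything. We say that canonical labelling \deft{reduces} to $\Rule$ if a polynomial time algorithm that may call $\Rule$ computes a canonical labelling.

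\begin{theorem}\label{thm:upper}
If $\Link$ is computable in polynomial time, then an invariant tie rule for $\Link$ is computable in polynomial time with one call to any canonical labelling. In particular, one is computable in quasi-polynomial time.
\end{theorem}
\begin{proof}
Assume $n\ge2$. Form a graph whose vertices are the points of $X$, with a path $x,e_{xy},e'_{xy},y$ for each ordered pair of distinct points. Give the points colour $1$ and the vertices $e'_{xy}$ colour $2$. If $d(x,y)$ is the $j$-th smallest dissimilarity value, give $e_{xy}$ colour $2j+2$ if $x<y$ and colour $2j+1$ otherwise. Replace each colour $c$ by $c$ pendant vertices. All the other vertices have degree at least two, so the colours can be recovered.

Label this graph canonically, enumerate $X$ by increasing label, and perform a run in which ties are resolved lexicographically in this enumeration.

Isomorphic spaces $S$ and $S'$ have isomorphic graphs, and matching equal labels gives an isomorphism between the graphs. It restricts to a bijection $\sigma$ of the points that preserves the order and the ranks of the dissimilarities. The two spaces have the same set of dissimilarity values, so $\sigma$ is an isomorphism. It also preserves the new enumerations, and hence carries one run to the other.
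\end{proof}

The last step may be replaced by any deterministic heuristic. For example, the $N$-fold approximation of \citet[Section~7]{Bakkelund2020} becomes invariant if it is run with a fixed seed on the canonical enumeration.

\section{Single linkage is the only exception}\label{sec:dichotomy}

Call $\Link$ \deft{distributional} if $\Link(A,B)$ depends only on the distribution of $d(a,b)$ for a uniformly random $(a,b)\in A\times B$. The three classical linkage functions are distributional, as are power means and quantiles of the cross dissimilarities. We show that one deviation from the minimum is enough to make a tie rule choose a vertex of a graph.

\begin{theorem}\label{thm:dichotomy}
Let $\Link$ be convex and distributional, and consider unordered spaces. Either $\Link=\SL$, and then every tie rule is invariant, or canonical labelling reduces to every invariant tie rule for $\Link$. The reduction uses a fixed finite set of dissimilarity values, which for $\AL$ and $\CL$ is $\{1,2,3,4\}$.
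\end{theorem}
\begin{proof}
For $\SL$ there is only one output \citep{Jardine1971}. Otherwise, fix clusters $A$ and $B$ in some space with $\Link(A,B)>h=\SL(A,B)$. List their cross dissimilarities as $r\ge1$ copies of $h$ followed by $c_0,\ldots,c_{q-1}>h$. Convexity gives $q\ge1$. Fix $M>\max_j c_j$.

Let $G=(V,E)$ be a graph, and let $s=(v_1,\ldots,v_k)$ be a sequence of distinct vertices that leaves a set $U$ of at least two vertices unused. The space $S(G,s)$ consists of the vertices $V$, a set $Y$ of $r$ points, a set $Z_v=\{v\}\times\mathbb Z_q$ for each $v\in U$, and a set $T_i$ of $i$ points for each $i\in[k]$. The dissimilarity is
\begin{itemize}
\item $h/2$ inside $Y$ and inside each $Z_v$;
\item $h$ between $Y$ and each $Z_v$;
\item $c_{(a+b)\bmod q}$ between $(v,a)$ and $(w,b)$ for $v\ne w$;
\item $M+1$ between adjacent vertices, between $V$ and $Y$, between $v$ and $Z_v$, and between $v_i$ and $T_i$;
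\item $M$ for all other pairs.
\end{itemize}

Every isomorphism $(G,s)\to(G',s')$ extends to an isomorphism of the spaces. Conversely, the parts of the space can be recognised from $d$. The set $Z=\bigcup_v Z_v$ consists of the points with some dissimilarity strictly between $h$ and $M$. The points at dissimilarity $h$ from $Z$ form $Y$, and those at dissimilarity $M+1$ from $Y$ form $V$. The pairs at dissimilarity $M+1$ then determine the edges, each $Z_v$ and each $v_i$. Hence every isomorphism $\sigma$ of the spaces restricts to an isomorphism $(G,s)\to(G',s')$, and maps $Y$ to $Y$ and $Z_v$ to $Z_{\sigma(v)}$.

Every run first forms $Y$ and the $Z_v$. The pairs of least linkage are then the pairs $(Y,Z_v)$, at height $h$, and one of them is merged. For $w\neq v$, the cross dissimilarities of $Y\cup Z_v$ and $Z_w$ are $rq$ copies of $h$ and $q$ copies of each $c_j$. This is the distribution for $A$ and $B$, so the linkage exceeds $h$. All other linkages exceed $h$ by convexity. Thus $\theta(h)$ selects exactly one vertex $v\in U$.

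Suppose that the rule is invariant, that $(G,s)\cong(G',s')$, and that $v$ and $v'$ are selected. The isomorphism between the two outputs maps $v$ to $v'$, so the pairs remain isomorphic when $v$ is appended to $s$ and $v'$ to $s'$. Start from the empty sequence, append the selected vertex $|V|-1$ times, and put the remaining vertex last. The result is a canonical labelling.

For $\AL$ and $\CL$, take $h=r=q=1$, $c_0=2$ and $M=3$. The value $h/2$ then does not occur.
\end{proof}

\section{Invariance of the heights and of the fit}\label{sec:number}

The previous proof uses invariance of the clusters. We now show that nothing is saved by asking only for invariant numbers.

\begin{theorem}\label{thm:main}
In each of the settings \textup{(U)} and \textup{(O)}, canonical labelling reduces, with one call, to every height invariant tie rule and to every fit invariant tie rule. The dissimilarities are integers, polynomially bounded for the heights and with polynomially many bits for the fit. In setting \textup{(O)}, the order has no chain of three elements.
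\end{theorem}

The proof constructs the following object, in Lemmas~\ref{lem:unordered} and~\ref{lem:ordered}. Graphs of bounded size are labelled by exhaustive search, so we may assume that $m$ is large.

\begin{definition}
An \deft{encoding for the fit} assigns in polynomial time a space $S(G)$ to each graph $G=(V,E)$, and a bijection $\pi_\theta:[m]\to V$ to each $\theta\in\D^\Link(S(G))$, such that
\begin{description}
\item[E1.] every isomorphism $\phi:G\to G'$ induces an isomorphism $\hat\phi:S(G)\to S(G')$ with $\pi_{\hat\phi\theta}=\phi\circ\pi_\theta$;
\item[E2.] if $\theta,\theta'\in\D^\Link(S(G))$ have the same fit, then $G^{\pi_\theta}=G^{\pi_{\theta'}}$.
\end{description}
An \deft{encoding for the heights} has the set of merge heights in place of the fit.
\end{definition}

Let $K=\binom m2$, and list the two-element subsets of $[m]$ as $\{i_k,j_k\}$ for $k\in[K]$. Given $\pi$, put $\alpha_k=1$ if $\pi(i_k)\pi(j_k)\in E$, and $\alpha_k=0$ otherwise. These bits determine $G^\pi$.

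\subsection{Reading bits from the fit}

In this subsection and the next, we are in setting (U). A \deft{design} is a set $X'$ with distinguished points $z_1,\ldots,z_K$, called \deft{flags}, and integer dissimilarities in $[T]$ on some of its pairs. Here $K$ may be any positive integer. We require that more than $3^{p+1}$ points are not flags.

To \deft{complete} a design, add points $y_1,\ldots,y_K$, let $n=|X'|+K$, and put $W_k=n^{2k+2}(T+2)$ for $0\le k\le K$. The unspecified pairs of $X'$ get dissimilarity $W_0$. We set $d(y_k,z_k)=T+1$, and $d(y_k,x)=W_k$ for every other $x\in X'\cup\{y_1,\ldots,y_{k-1}\}$.

Pairs of dissimilarity at least $W_0$ are called \deft{far}. Since $\Link\ge\AL$,
\begin{equation}\label{eq:far}
\Link(A,B)>\frac{d(a,b)}{n^2}\qquad\text{for all $a\in A$ and $b\in B$}.
\end{equation}
In particular, no merge of height at most $T+1$ joins a far pair. For an output $\theta$, put $b_k(\theta)=1$ if $\{z_k\}$ is a cluster of $\theta(T)$, and $b_k(\theta)=0$ otherwise.

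\begin{lemma}\label{lem:read}
Let $\theta$ and $\theta'$ be outputs on a completed design. If $\sum_k2^kb_k(\theta)>\sum_k2^kb_k(\theta')$, then $\fit(\theta)>\fit(\theta')$.
\end{lemma}
\begin{proof}
We first describe a run above height $T$. Any two clusters of $\theta(T)$ inside $X'$ have a far pair between them, since otherwise their linkage would be at most $T$. So the only merges with height in $(T,T+1]$ join $y_k$ to $z_k$, for the $k$ with $b_k=1$. Let $C_k$ be the cluster of $y_k$ at height $T+1$, which is $\{y_k,z_k\}$ or $\{y_k\}$, and let $X_k$ be the complement of $\bigcup_{l>k}C_l$.

All dissimilarities inside $X_k$ are at most $W_k$. Every cluster other than $C_l$ contains a point other than $z_l$, so its linkage to $C_l$ exceeds $W_{l-1}$ by~\eqref{eq:far}. Hence $X_k$ becomes one cluster before any $C_l$ with $l>k$ is merged. The run therefore forms $X_0$, and then merges $X_{k-1}$ with $C_k$ for $k=1,\ldots,K$ in turn.

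Let $k$ be the largest index at which the bits of $\theta$ and $\theta'$ differ, so that $b_k(\theta)=1$ and $b_k(\theta')=0$. The two runs have the same set $X_k$ and the same $C_l$ for $l>k$. Thus $u_\theta=u_{\theta'}$ on all pairs not contained in $X_k$, and it suffices to compare the pairs inside $X_k$. Let $s=|X_k|$, and note that $s-2>3^{p+1}$.

In $\theta$, each of the $s-2$ points $x\in X_k\setminus\{y_k,z_k\}$ has $u_\theta(x,y_k)=u_\theta(x,z_k)$, whereas $d(x,y_k)=W_k$ and $d(x,z_k)\le W_{k-1}\le W_k/3$. One of the two errors is at least $W_k/3$. These pairs contribute at least $(s-2)(W_k/3)^p>3W_k^p$.

In $\theta'$, the pairs inside $X_k\setminus\{y_k\}$ contribute at most $n^2W_{k-1}^p\le W_k^p$. The point $y_k$ joins this set at a height between $W_k(s-2)/(s-1)$ and $W_k$, because $\AL\le\Link\le\CL$. The pair $\{y_k,z_k\}$ contributes at most $W_k^p$. The other $s-2$ pairs containing $y_k$ have error at most $W_k/(s-1)$, and together contribute at most $W_k^p$. The total is at most $3W_k^p$.
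\end{proof}

\subsection{Unordered spaces}

A run can be made to match vertices with positions, but each matched pair then sits in a single cluster, and we need to compare it with $m-1$ others. We therefore make copies by elimination. All positions but one remove their own vertex from a fresh copy of $V$. What remains is a copy of the vertex at the omitted position.

\begin{lemma}\label{lem:unordered}
In setting \textup{(U)}, there are encodings for the fit and for the heights.
\end{lemma}
\begin{proof}
The design has \emph{positions} $i\in[m]$, \emph{copies} $v_r$ for $v\in V$ and $0\le r\le2K$, \emph{markers} $g_1,\ldots,g_{2K}$, and flags $z_1,\ldots,z_K$. The copies with index $r$ form \emph{layer} $r$. Put $\own(2k-1)=i_k$ and $\own(2k)=j_k$. Let $t_k=4K+2+k$ and $T=5K+3$. The specified dissimilarities are the following, for all $v\in V$, $i\in[m]$, $r\in[2K]$ and $k\in[K]$:
\begin{align*}
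d(i,v_0)&=1,\\
d(v_s,v_r)&=2r &&\text{for $0\le s<r$},\\
d(i,v_r)&=2r &&\text{for $i\ne\own(r)$},\\
d(g_r,v_r)&=2r+1,\\
d(g_{2k-1},g_{2k})=d(g_{2k-1},v_{2k})=d(g_{2k},v_{2k-1})&=t_k,\\
d(v_{2k-1},w_{2k})&=t_k &&\text{for $vw\in E$},\\
d(z_k,g_{2k-1})=d(z_k,v_{2k-1})&=T.
\end{align*}
Let $S(G)$ be the completion.

A merge of height $1$ needs all its cross dissimilarities to be $1$. So $\theta(1)$ pairs each position $i$ with a copy $\pi(i)_0$, where $\pi=\pi_\theta$ is a bijection. An isomorphism $\phi$ of graphs acts by $v_r\mapsto\phi(v)_r$ and fixes the other points, which gives E1.

We claim that the run continues in rounds $r=1,\ldots,2K$. In round $r$, each copy $\pi(i)_r$ with $i\ne\own(r)$ joins the cluster $A_i$ of $i$ at height $2r$. The remaining copy then joins the marker at height $2r+1$, forming
\[
D_r=\{g_r,\ \pi(\own(r))_r\}.
\]
Assume this for the earlier rounds. Until $D_r$ is formed, the clusters in $X'$ are the $A_i$, the $D_s$ with $s<r$, and singletons. The singletons are flags, and copies or markers of index at least $r$. We go through the possible merges.
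\begin{itemize}
\item The position $i$ is far from all other positions, markers and flags, and $\pi(i)_0$ is far from all copies of other vertices. So, up to height $T$, the cluster $A_i$ can only be merged with a singleton $\pi(i)_s$ with $\own(s)\ne i$. All cross dissimilarities are then $2s$.
\item Two clusters $D_s$ and $D_{s'}$ have far markers, unless $\{s,s'\}=\{2k-1,2k\}$. In that case they contain copies of different vertices, and their linkage is at least $t_k>2r+1$.
\item Between $D_s$ and a singleton, one cross dissimilarity is at least $t_1=4K+3$ and the other is at least $2r$. The linkage is at least their mean, which exceeds $2r+1$.
\item Two singletons have dissimilarity at least $2r+2$, except for the pairs $\{g_r,v_r\}$.
\end{itemize}
The merges of round $r$ are therefore forced, and the claim follows.

After the last round, the clusters in $X'$ are the $A_i$, the $D_s$ and the flags. Only two kinds of pairs of clusters have no far pair between them. One is $D_{2k-1}$ and $D_{2k}$ with $\alpha_k=1$, at linkage $t_k<T$. The other is $D_{2k-1}$ and $\{z_k\}$, at linkage $T$. If $\alpha_k=1$, the first merge takes place and excludes the second, since $z_k$ is far from $g_{2k}$. If $\alpha_k=0$, the second takes place. Hence
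\[
\alpha_k=1\quad\Longleftrightarrow\quad t_k\text{ is a merge height}\quad\Longleftrightarrow\quad b_k(\theta)=1 .
\]
This gives E2 for the heights and, by Lemma~\ref{lem:read}, for the fit. For the heights we omit the points $y_k$. This changes nothing up to height $T$, and leaves all dissimilarities at most $W_0$.
\end{proof}

\subsection{Ordered spaces}

With an order available, mutually exclusive merges do the work, and the choice of convex linkage function plays no role.

\begin{lemma}\label{lem:ordered}
In setting \textup{(O)}, there are encodings for the fit and for the heights.
\end{lemma}
\begin{proof}
Define an auxiliary graph with \emph{choice nodes} $(v,i)\in V\times[m]$ and \emph{test nodes} $(e,k)\in E\times[K]$. Two distinct choice nodes are adjacent if they share a coordinate. The test node $(e,k)$ is adjacent to $(v,i_k)$ and $(v,j_k)$ for all $v\notin e$. There are no other edges.

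The space has two points $x_\gamma$ and $y_\gamma$ for each node $\gamma$, and one more point $\omega$. The order consists of the relations $x_\gamma<y_\delta$ for adjacent $\gamma$ and $\delta$. Put $\Delta_k=3^kn^2\lceil\eps\rceil$ and $M=\Delta_K+2$. Let $d(x_\gamma,y_\gamma)$ be $1$ for a choice node and $M-\Delta_k$ for a test node $(e,k)$. All other dissimilarities are $M$.

Suppose that the merges so far have joined $x_\delta$ to $y_\delta$ for the nodes $\delta$ in a set $I$, and let $\gamma\notin I$. No arc leaves $y_\gamma$. An arc from $x_\gamma$ leads to the cluster of $y_\delta$ for a neighbour $\delta$ of $\gamma$, and a path can only continue from there if $\delta\in I$. In that case it can continue to $y_\gamma$, as $x_\delta<y_\gamma$. So $x_\gamma$ and $y_\gamma$ are comparable if and only if $\gamma$ has a neighbour in $I$.

At height $1$, the run therefore picks a maximal independent set of choice nodes. This has the form $\{(\pi(i),i):i\in[m]\}$ for a bijection $\pi=\pi_\theta$, and E1 is clear. The test nodes are pairwise non-adjacent, so the two points of $(e,k)$ are merged if and only if $e=\{\pi(i_k),\pi(j_k)\}$. Thus $M-\Delta_k$ is a merge height if and only if $\alpha_k=1$. This proves E2 for the heights, and the argument is equally valid with $\Delta_k=k$.

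After these merges, every pair with $d<M$ either has error zero or lies in comparable clusters. All further merges have height $M$. There is at least one, since $\{\omega\}$ is comparable to nothing. So $\diam(\theta)=M$, and each pair with $d=M$ has error $0$ or $\eps$. With $w_k=(\Delta_k+\eps)^p$, we get
\[
\fit(\theta)=(m^2-m)(M-1+\eps)^p+\sum_{k=1}^K(|E|-\alpha_k)\,w_k+\xi,
\qquad 0\le\xi<n^2\eps^p\le w_0 .
\]
Since $w_k\ge2w_{k-1}$, each $w_k$ is at least $w_0+\dots+w_{k-1}$. The largest index at which two bit strings $\alpha$ differ therefore decides which fit is larger. This is E2 for the fit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Rule$ be fit invariant, and label $G$ by $\pi_\theta$ for $\theta=\Rule(S(G))$. Let $\phi:G\to G'$ be an isomorphism and $\theta'=\Rule(S(G'))$. Then $\hat\phi\theta$ and $\theta'$ are outputs on $S(G')$ with the same fit. By E2 and E1,
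\[
(G')^{\pi_{\theta'}}=(G')^{\phi\circ\pi_\theta}=G^{\pi_\theta}.
\]
The labelling is thus canonical. The proof for the heights is the same.
\end{proof}

Together with Theorem~\ref{thm:upper}, this gives our main conclusion.

\boldbox{For average and complete linkage, and for order preserving single linkage, a polynomial time tie rule that is invariant in any of the three senses exists if and only if graphs can be canonically labelled in polynomial time.}

\subsection{Statistics with few values}

The fit carries many bits in the above proofs, and this matters. A \deft{seeded rule} is a tie rule that also reads a sequence of independent uniform random numbers. We compare two executions that use the same sequence.

Seeds do not circumvent Theorem~\ref{thm:main}. Suppose that a polynomial time seeded rule gives equal fits, or equal sets of heights, on any two isomorphic spaces with probability at least $1/2$. Comparing the labelled graphs $G^{\pi_\theta}$ is then a randomised polynomial time isomorphism test with one-sided error. For coarser statistics the situation is different, by the random threshold technique of \citet{Impagliazzo2022}.

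\begin{theorem}\label{thm:seed}
Let $\Link$ be computable in polynomial time. Let $\kappa$ be a numerical statistic of outputs that is computable in polynomial time, is preserved by isomorphisms, and takes at most $Q$ values on $\D^\Link(S)$. For $0<\delta<1$, there is a seeded rule, running in time polynomial in the input length, $Q$ and $1/\delta$, whose values of $\kappa$ on any two isomorphic spaces agree with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
If ties are resolved uniformly at random, the distribution $P$ of $\kappa$ depends only on the isomorphism class of $S$. Draw $\tau$ uniformly from $[0,1/Q)$, put $\eta=\delta/(4Q^2)$, and perform $O(\eta^{-2}\log(2Q/\delta))$ independent runs. Return a run that attains the least value of $\kappa$ whose observed frequency exceeds $\tau$. Such a value exists.

By Hoeffding's inequality, in each execution all frequencies are within $\eta$ of $P$, except with probability $\delta/4$. The probability that $\tau$ is within $\eta$ of one of the at most $Q$ probabilities is at most $2\eta Q^2=\delta/2$. Outside these events, both executions return the least value whose probability exceeds $\tau$.
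\end{proof}

This applies to the number of clusters at a given height. It also applies to the fit of $\SL$ and $\CL$ on polynomially bounded integer dissimilarities. For these two linkage functions, the large numbers in Theorem~\ref{thm:main} are thus needed for a lower bound that covers seeded rules, unless graph isomorphism has a randomised polynomial time algorithm.

\section{The cost of optimised clustering}\label{sec:opt}

There are at most $n^{2n}$ runs, so for a polynomial time linkage function, exhaustive search finds an optimal output in time $2^{O(n\log n)}$ times a polynomial in the input length. We show that the exponent has the right order.

The Exponential Time Hypothesis (ETH) states that 3-SAT on $\nu$ variables cannot be solved in time $2^{c\nu}$ for some $c>0$. We use two consequences from \citet[Theorem~3, the remark following it, and Lemma~1]{Cygan2017}. Under ETH, no algorithm decides in time $2^{o(m\log m)}$ whether one $m$-vertex graph is isomorphic to a subgraph of another $m$-vertex graph. Also, no algorithm decides in time $2^{o(\nu)}$ whether a $\nu$-vertex graph of maximum degree four is $3$-colourable. Both problems are NP-complete.

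\begin{theorem}\label{thm:eth}
In each of the settings \textup{(U)} and \textup{(O)}, finding an optimal output is NP-hard. Under ETH, it cannot be done in time $2^{o(n\log n)}$ times a polynomial in the input length.
\end{theorem}

\subsection{Unordered spaces}

\begin{proof}[Proof in setting \textup{(U)}]
Let $G=(V,E)$ and $H=([m],F)$ have $m$ vertices each, with $2m>3^{p+1}$. Take the design on $V\cup[m]\cup\{z_1,\ldots,z_m\}$, with $T=3$ and
\begin{gather*}
d(i,v)=1,\qquad d(z_i,i)=d(z_i,v)=3\qquad\text{for all $i\in[m]$ and $v\in V$},\\
d(i,j)=2\ \text{ for $ij\in F$},\qquad d(v,w)=2\ \text{ for distinct $v,w\in V$ with $vw\notin E$}.
\end{gather*}
Its completion has $n=4m$ points.

At height $1$, a run forms the pairs $\{i,\pi(i)\}$ for a bijection $\pi$, and every bijection is possible. The clusters $\{i,\pi(i)\}$ and $\{j,\pi(j)\}$ have no far pair between them if and only if $ij\in F$ and $\pi(i)\pi(j)\notin E$. Their linkage is then at most $2$.

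If $\pi$ embeds $H$ in $G$, there are no such clusters. Each $z_i$ joins $\{i,\pi(i)\}$ at height $3$, and all $b_i$ are $0$. Otherwise, some positions $i\ne j$ share a cluster at height $2$. The flag $z_i$ is far from all other flags and from all positions except $i$, so $b_i=1$. By Lemma~\ref{lem:read}, if an embedding exists, then every optimal output displays one in $\theta(1)$.
\end{proof}

The same spaces give an unconditional bound on sampling. The $N$-fold approximation of \citet{Bakkelund2020} returns the best of $N$ random runs.

\begin{corollary}
In setting \textup{(U)}, for all large $m$, there is a space with $4m$ points on which the best of $N$ runs with uniformly random tie resolution is optimal with probability at most $N/m!$.
\end{corollary}
\begin{proof}
Let $G$ and $H$ be copies of a graph with no non-trivial automorphism. Exactly one bijection is an embedding, and each run produces a uniformly random bijection.
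\end{proof}

\subsection{Ordered spaces}

Under single linkage, a cluster cannot repel a point, and the space of Lemma~\ref{lem:ordered} is too large for a tight bound. Instead, we let each variable of a constraint problem choose an element of a chain. The chains are shared between variables, which keeps the number of points small.

\begin{proof}[Proof in setting \textup{(O)}]
Take a graph with $\nu$ vertices and maximum degree four. Put $r=\lceil\frac14\log_3\nu\rceil$ and $q=3^r$. After adding fewer than $r$ isolated vertices, divide the vertices into $m=O(\nu/\log\nu)$ groups of size $r$. Each group $v$ is a \emph{variable}, whose values $a\in[q]$ are its $3$-colourings.

Let $\mathcal N(v)$ consist of $v$ and the at most $4r$ groups joined to it by an edge. For $w\in\mathcal N(v)$, call $(a,a')$ \emph{forbidden} for $(v,w)$ if giving $v$ the value $a$ and $w$ the value $a'$ creates a monochromatic edge. For $w=v$ we consider only $a=a'$. Greedily assign classes $c(v)\in[C]$, where $C=(4r+1)^2$, so that the members of each $\mathcal N(v)$ have distinct classes.

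\smallskip\noindent\emph{The space.} The order is the transitive closure of the relations in the following list of points.
\begin{itemize}
\item \emph{Middle points.} For each class $c$ and each sign, a chain $e^\pm_{c,1}<\dots<e^\pm_{c,q}$. For each variable $v$, two points $v^+$ and $v^-$.
\item \emph{Lower points.} For each $v$, a point $x_v$ below $w^+$ and $w^-$ for all $w\in\mathcal N(v)$. For $c\in[C]$ and $a\in[q-1]$, a point $x_{c,a}$ below $e^+_{c,i}$ for $i>a$ and below $e^-_{c,i}$ for $i>q-a$.
\item \emph{Upper points.} For each $v$, a point $y_v$ above $v^+$ and $v^-$. For $c,c'\in[C]$ and $a,a'\in[q]$, a point $y_{c,a,c',a'}$. It lies above $e^+_{c,i}$ for $i<a$ and above $e^-_{c,i}$ for $i\le q-a$, and likewise with $(c',a')$ in place of $(c,a)$.
\item A set $B$ below all upper points, a set $B'$ above all lower points, and a point $\omega$ unrelated to the others.
\end{itemize}
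Let $n_0$ be the number of middle, lower and upper points, and let $|B|=|B'|=2^pn_0$. Since $C^2q^2=O(\sqrt\nu\log^4\nu)$, we have $n=O(\nu/\log\nu)$, and so $n\log n=O(\nu)$.

Let $\Gamma_c^\pm$ consist of the chain $e_{c,1}^\pm,\ldots,e_{c,q}^\pm$ and the points $v^\pm$ with $c(v)=c$. The dissimilarity is $1$ inside each $\Gamma_c^\pm$, inside $B$ and inside $B'$. It is $2$ on the \emph{test pairs}
\begin{align}
&\{x_{c(v),a},\,y_v\}&&\text{for all $v$ and all $a\in[q-1]$},\label{eq:t1}\\
&\{x_v,\,y_{c(v),a,c(w),a'}\}&&\text{for all $v$, all $w\in\mathcal N(v)$ and all $(a,a')$ forbidden for $(v,w)$}.\label{eq:t2}
\end{align}
It is $3$ between $B$ and $B'$, and $M=n^2\lceil\eps\rceil+6$ on all other pairs.

\smallskip\noindent\emph{The merges of height $1$.} These take place inside the sets $\Gamma_c^\pm$, $B$ and $B'$. Meanwhile, no arc enters a lower point or a cluster in $B$, and no arc leaves an upper point or a cluster in $B'$. Two clusters in $\Gamma_c^\pm$ are thus comparable if and only if both contain a chain element. So $B$ and $B'$ become clusters, and each $v^\pm$ joins a chain element $e^\pm_{c(v),f(v^\pm)}$. Every function $f$ with values in $[q]$ can occur.

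A lower point is now comparable to an upper point exactly when a path enters the clusters of some chain from the former and leaves them for the latter, at the same index or a later one. The pair~\eqref{eq:t1} is therefore comparable if and only if $f(v^+)>a$ or $f(v^-)>q-a$. This holds for all $a\in[q-1]$ if and only if
\begin{equation}\label{eq:sum}
f(v^+)+f(v^-)\ge q+1 .
\end{equation}
As the classes in $\mathcal N(v)$ are distinct, the pair~\eqref{eq:t2} is comparable if and only if
\begin{equation}\label{eq:clause}
f(v^+)<a\quad\text{or}\quad f(v^-)\le q-a\quad\text{or}\quad f(w^+)<a'\quad\text{or}\quad f(w^-)\le q-a' .
\end{equation}

Call $f$ \emph{good} if all test pairs are comparable. If $f$ is good, then by~\eqref{eq:sum}, condition~\eqref{eq:clause} fails for $(a,a')=(f(v^+),f(w^+))$. That pair of values is thus not forbidden, and the values $f(v^+)$ define a proper $3$-colouring. Conversely, given a proper colouring, let $f(v^+)$ be the value of $v$ and put $f(v^-)=q+1-f(v^+)$. Then~\eqref{eq:sum} holds, and~\eqref{eq:clause} fails only for $(a,a')=(f(v^+),f(w^+))$, which is not forbidden. So a good $f$ exists if and only if the graph is $3$-colourable.

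\smallskip\noindent\emph{The fit.} Every run merges $\omega$ at height $M$, so $\diam(\theta)=M$.

If $f$ is good, then $B$ and $B'$ are the only non-comparable clusters with a cross dissimilarity below $M$. They are merged at height $3$, and all later merges have height $M$. Pairs inside $B\cup B'$ have error zero, and pairs with $d=M$ have error at most $\eps$. The remaining pairs lie among $n_0$ points. Hence
\[
\fit(\theta)\le\tfrac12n_0^2(M+\eps)^p+n^2\eps^p<2^pn_0^2M^p .
\]

If $f$ is not good, the next merge joins a lower point to an upper point, at height $2$. This creates a path from $B$ to $B'$, so these clusters are never merged, and
\[
\fit(\theta)\ge|B||B'|(M-3)^p\ge4^pn_0^2(M/2)^p=2^pn_0^2M^p .
\]
An optimal output therefore merges $B$ with $B'$ if and only if the graph is $3$-colourable. Since $n\log n=O(\nu)$, the theorem follows.
\end{proof}

\begin{remark}
For $\SL$, $\AL$ and $\CL$, adding a constant to the dissimilarities of all distinct points shifts all heights by that constant and changes nothing else. Adding the largest dissimilarity produces a metric. For these linkage functions, all our lower bounds therefore hold for metrics.
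\end{remark}

\section{Summing up}\label{sec:sum}

Optimised clustering achieves two things at once: it removes the dependence on the enumeration, and it finds the best fit. We have shown that the two have different costs, for average and complete linkage and for order preserving single linkage. Under ETH, the best fit cannot be found faster than by exhaustive search, up to a constant factor in the exponent. Invariance alone is equivalent to canonical labelling of graphs, and can be had in quasi-polynomial time. Improving this to polynomial time, even just for the set of merge heights or the exact value of the fit, would place graph isomorphism in P.

\subsection{Future work topics}

\subsubsection{Few simultaneous ties}
Our reductions offer the rule many tied connections at once. We do not know whether there is a polynomial time invariant rule for the spaces in which at most two connections are tied at any step of any run.

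\subsubsection{Small dissimilarities}
Theorem~\ref{thm:seed} needs a seed and allows a small probability of disagreement. It remains open whether complete linkage on polynomially bounded integers has a deterministic polynomial time rule that is fit invariant.

\end{document}
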